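Claude

*Autonomous unpublished manuscript*

Research Article

# The Price of Asymptotic Normality for Term-by-Term Multiwavelet Deconvolution Density Estimators

In this paper, a density on $[0,1]$ is estimated by nonrandom monotone shrinkage of each empirical coefficient in a regular, compactly supported multiwavelet basis, up to at most the customary finest level. The noise density is positive and ordinary smooth of order $\beta>1$. Put $\nu=2s+2\beta+1$. Suppose that the risk is $O(n^{-b})$ at every smooth density for some $b>(2s+1)/\nu$, and that the integrated squared error is asymptotically normal at every density of a Hölder-type ball of order $s$. We prove that the maximal risk on this ball is then of larger order than $(\log^2n/n)^{2s/\nu}$, whereas ordinary thresholding attains $(\log n/n)^{2s/\nu}$. A new threshold rule attains the bound up to an arbitrarily slowly growing factor, and the exponent $(2s+1)/\nu$ cannot be lowered. Moreover, a necessary and sufficient condition for normality is found for hard thresholding with customary levels and thresholds. Finally, an example with a weighted chi-square limit is given.

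## 1. Introduction and Preliminary

Let $Y_1,\dots,Y_n$ be independent copies of $Y=X+\varepsilon$. The variable $X$ has an unknown density $f$, and the noise $\varepsilon$ is independent of $X$ with a known density $f_\varepsilon$. Thus $f_Y=f*f_\varepsilon$. An estimator $\widehat f_n$ has integrated squared error $I_n=\|\widehat f_n-f\|_2^2$ and risk $E_fI_n$. We call $I_n$ *asymptotically normal at $f$* if $(I_n-A_n)/B_n\xrightarrow{d}\mathcal N(0,1)$ for some constants $A_n$ and $B_n>0$, which may depend on $f$. In our positive results, $A_n=E_fI_n$.

For linear estimators, such limit theorems are known without noise [1–3] and with noise [4–6]. Following the scalar wavelet work of Liu and Zeng [5], Zhou [6, Theorem 3] also states one for a nonlinear multiwavelet estimator, with no relation between its coarsest and finest levels. Nonlinear estimators are of interest because they adapt to unknown smoothness, attaining the rates of [7] up to logarithms (see [8, 9]). We ask how far this adaptation can be combined with asymptotic normality.

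The closest lower bound known to us is that of Cai [10], which is related to the constrained risk inequality of [11]. It says that, in Gaussian white noise, adaptive term-by-term rules must lose a logarithmic factor. Under the conditions below, Theorem 1 shows that normality costs a second logarithm for every monotone term-by-term shrinkage estimator that is sufficiently accurate at smooth densities. Theorem 2 shows that this is sharp. Theorem 3 finds the exact range of normality for hard thresholding with customary tuning. Block rules and data-driven rules are not covered.

We first fix the notation. Write $A\lesssim B$ if $A\le CB$ for a constant $C$, and $A\sim B$ if $A\lesssim B\lesssim A$. The Fourier transform is $h^{FT}(\omega)=\int h(x)e^{-i\omega x}dx$.

Let $\Phi=[\phi_1,\dots,\phi_r]^T$ be an orthonormal multiscaling function of multiplicity $r\ge1$, with multiwavelet $\Psi=[\psi_1,\dots,\psi_r]^T$. The functions $\phi_i(\cdot-k)$ and $2^{j/2}\psi_i(2^j\cdot-k)$, $j\ge0$, form an orthonormal basis of $L^2(\mathbb R)$. We denote them by $\psi_\lambda$ and write $|\lambda|$ for the level $j$, with level zero for the scaling functions. Throughout, $\beta>1$ and the following conditions hold:

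(C1) The functions $\phi_i,\psi_i$ are real, compactly supported, and in $H^{\beta+1}(\mathbb R)$. Each $\psi_i$ has $N>\beta$ vanishing moments.

(C2) $|f_\varepsilon^{FT}(\omega)|\gtrsim(1+|\omega|)^{-\beta}$.

(C3) $|(f_\varepsilon^{FT})^{(m)}(\omega)|\lesssim(1+|\omega|)^{-\beta-m}$ for $m=0,1$.

(C4) The density $f_\varepsilon$, which is bounded and continuous by (C3), is positive everywhere.

Laplace noise with a Daubechies wavelet of high order is an example.

Let $\mathcal F$ be the set of square-integrable densities supported in $[0,1]$. We retain only those $\psi_\lambda$ that do not vanish identically on $[0,1]$, so level $j$ has $\sim2^j$ indices. With $d_\lambda=\langle f,\psi_\lambda\rangle$ and $0<s\le N$, define

$$\mathcal F(s,L)=\{f\in\mathcal F:\ |d_\lambda|\le L2^{-|\lambda|(s+1/2)}\text{ for all }\lambda\}.$$

This is the usual coefficient form of a Hölder ball. A density is called *smooth* if it lies in $\mathcal F(N,L)$ for some $L$. We fix $f_0\in\mathcal F\cap C^\infty(\mathbb R)$, positive on $(0,1)$. It is smooth because of the vanishing moments, and $L$ is always taken so large that $f_0\in\mathcal F(s,L)$. Finally, put

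$$\nu=2s+2\beta+1,\qquad b_s=\frac{2s+1}{\nu},\qquad b^*=\frac{2N}{2N+2\beta+1}.$$

## 2. Term-by-Term Multiwavelet Deconvolution Density Estimators

In this section, we define the estimators and prove the lemmas needed in Section 3. Put

$$g_\lambda^{FT}(\omega)=2^{-\beta|\lambda|}\frac{\psi_\lambda^{FT}(\omega)}{f_\varepsilon^{FT}(-\omega)},\qquad \widehat d_\lambda=\frac{2^{\beta|\lambda|}}n\sum_{p=1}^ng_\lambda(Y_p),\qquad\sigma_\lambda=\frac{2^{\beta|\lambda|}}{\sqrt n}.$$

These are the empirical coefficients of [5, 6], and Fourier inversion gives $E\widehat d_\lambda=d_\lambda$. A *term-by-term estimator* is

$$\widehat f_n=\sum_{|\lambda|\le j_1}\sigma_\lambda\,\delta_\lambda(\widehat d_\lambda/\sigma_\lambda)\,\psi_\lambda,\qquad 2^{j_1}\lesssim n^{1/(2\beta+1)}.\tag{1}$$

Here $j_1=j_1(n)$, and each rule $\delta_\lambda=\delta_{n,\lambda}$ is a nonrandom, odd, nondecreasing function with $|\delta_\lambda(x)|\le|x|$. It may depend on $n$ and $\lambda$ in any way.

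Introduce

$$\theta_\lambda=\frac{d_\lambda}{\sigma_\lambda},\qquad\xi_\lambda=\frac{\widehat d_\lambda-d_\lambda}{\sigma_\lambda},\qquad w_\lambda=4^{\beta|\lambda|},\qquad\ell_\lambda(z)=(\delta_\lambda(\theta_\lambda+z)-\theta_\lambda)^2.$$

By Parseval's identity,

$$nI_n=S_n+n\sum_{|\lambda|>j_1}d_\lambda^2,\qquad S_n=\sum_{|\lambda|\le j_1}w_\lambda\ell_\lambda(\xi_\lambda).\tag{2}$$

So the limit laws of $I_n$ are those of $S_n$. The first lemma is a form of the near-orthogonality of vaguelettes [12].

**Lemma 1.** *We have $\|g_\lambda\|_2\lesssim1$ and $\|g_\lambda\|_\infty\le\|g_\lambda'\|_1\lesssim2^{|\lambda|/2}$. The covariance matrix of $(\xi_\lambda)_{|\lambda|\le j_1}$ has its eigenvalues in an interval $[c,C]\subset(0,\infty)$ independent of $n$ and $f\in\mathcal F$.*

*Proof.* Write $g_\lambda(y)=2^{j/2}g(2^jy-k)$. Then $g^{FT}=m_j\psi^{FT}$, where $\psi$ is a component of $\Phi$ or $\Psi$ and $m_j(\omega)=2^{-j\beta}/f_\varepsilon^{FT}(-2^j\omega)$. By (C2) and (C3), $|m_j|+|m_j'|\lesssim(1+|\omega|)^\beta$ uniformly in $j$. Since $\psi$ and $x\psi$ lie in $H^{\beta+1}$, Plancherel's identity bounds $\|g\|_2$, $\|g'\|_2$ and $\|yg'\|_2$, and hence $\|g'\|_1$. This gives the first assertion.

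Let $\sum c_\lambda^2=1$ and $u_\pm=\sum c_\lambda2^{\mp\beta|\lambda|}\psi_\lambda$. Fix $0<\epsilon<\min(1,N-\beta)$. Smoothness and vanishing moments give the Bernstein inequalities

$$\Big\|\sum_{|\lambda|=j}c_\lambda\psi_\lambda\Big\|_{H^\gamma}\lesssim2^{j\gamma}\Big(\sum_{|\lambda|=j}c_\lambda^2\Big)^{1/2},\qquad|\gamma|\le\beta+\epsilon.$$

Bound the $H^{\pm\beta}$ inner product of the parts at levels $j\le j'$ by their $H^{\pm\beta+\epsilon}$ and $H^{\pm\beta-\epsilon}$ norms. This gains a factor $2^{-\epsilon(j'-j)}$, so $\|u_\pm\|_{H^{\pm\beta}}\lesssim1$. As $\langle u_+,u_-\rangle=1$, we obtain $\|u_+\|_{H^\beta}\sim1$.

Hence $G=\sum c_\lambda g_\lambda$ satisfies $\|G\|_2\sim1$. Since $u_+$ is supported in a fixed compact set,

$$\|yG\|_2\lesssim\|xu_+\|_{H^\beta}+\|u_+\|_{H^\beta}\lesssim1,$$

and so $\|G\|_1\lesssim1$. For a large fixed $R$ and every real $t$,

$$\int_{-R}^R(G-t)^2\ge\|G\|_2^2-\frac{\|yG\|_2^2}{R^2}-\frac{\|G\|_1^2}{2R}\gtrsim1.$$

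By (C4), $f_Y$ is bounded below on $[-R,R]$, uniformly in $f\in\mathcal F$. Also $f_Y\le\|f_\varepsilon\|_\infty$. Therefore $\operatorname{Var}\sum c_\lambda\xi_\lambda=\operatorname{Var}G(Y)\sim1$. □

Next we use a strong approximation, an idea that goes back to [1].

**Lemma 2.** *Put $\tau=\kappa\sqrt{\log n}$ and $\eta=C2^{j_1/2}n^{-1/2}\log n$, where $\kappa,C$ are large constants depending only on the basis and the noise. The sample can be coupled with a centered Gaussian vector $(Z_\lambda)$, with the same covariance as $(\xi_\lambda)$, so that*

$$\mathcal E=\{|\xi_\lambda-Z_\lambda|\le\eta,\ |\xi_\lambda|\le\tau,\ |Z_\lambda|\le\tau\text{ for all }|\lambda|\le j_1\}$$

*has probability $1-O(n^{-10})$, uniformly in $f\in\mathcal F$.*

*Proof.* By the Komlós–Major–Tusnády theorem [13], the uniform empirical process $\alpha_n$ can be coupled with a Brownian bridge $\mathbb B_n$ so that

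$$P\{\sqrt n\|\alpha_n-\mathbb B_n\|_\infty>C_1\log n+x\}\le C_2e^{-C_3x},\qquad x>0,$$

with absolute constants. If $F_Y$ is the distribution function of $Y$, then $\xi_\lambda=-\int\alpha_n(F_Y)g_\lambda'$. Set $Z_\lambda=-\int\mathbb B_n(F_Y)g_\lambda'$. Apply Lemma 1, and choose $\kappa$ so that $P(|Z_\lambda|>\tau-1)\le n^{-12}$. □

Three consequences will be used. Since $\beta>1$, for some $c>0$,

$$2^{j_1}\eta\lesssim n^{-c}.\tag{3}$$

Since $Z_\lambda$ has a bounded density,

$$|P(\xi_\lambda\in D)-P(Z_\lambda\in D)|\lesssim\eta\quad\text{for all intervals }D.\tag{4}$$

Finally, let $\bar Z_\lambda$ be the point of $[-\tau,\tau]$ nearest to $Z_\lambda$. We have $|\theta_\lambda|+|\xi_\lambda|\lesssim\sqrt n\,2^{j_1/2}$ and $\sum w_\lambda\lesssim n$. So $S_n$ and $\sum w_\lambda\ell_\lambda(\bar Z_\lambda)$ are always $O(n^3)$, and the complement of $\mathcal E$ contributes $O(n^{-7})$ to their expectations.

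Part (a) of the next lemma is known; see [14].

**Lemma 3.** *Consider a sequence of centered Gaussian vectors $(Z_\lambda)$ whose covariance eigenvalues lie in a fixed interval $[c,C]\subset(0,\infty)$. Let $F=\sum h_\lambda(Z_\lambda)$, with square-integrable terms.*

*(a) $\operatorname{Var}F\sim\sum\operatorname{Var}h_\lambda(Z_\lambda)$.*

*(b) If each $h_\lambda$ is either linear or bounded in absolute value by $a$, and $a^2/\operatorname{Var}F\to0$, then $(F-EF)/\sqrt{\operatorname{Var}F}\xrightarrow{d}\mathcal N(0,1)$.*

*Proof.* Expand each term in normalized Hermite polynomials. The variance of the part of degree $q\ge1$ is a quadratic form in the $q$th entrywise power of the correlation matrix. By Schur's product theorem, this power has its eigenvalues in $[c/C,C/c]$. Summing over $q$ proves (a).

For (b), normalize so that $\operatorname{Var}F=1$ and $a\to0$. Write $Z=W+\sqrt{c/2}\,G$, where $W$ is Gaussian and $G$ is an independent standard Gaussian vector. Let $m_\lambda(x)$ and $v_\lambda(x)$ be the mean and variance of $h_\lambda(x+\sqrt{c/2}\,G_\lambda)$. Put $M=\sum m_\lambda(W_\lambda)$ and $V=\sum v_\lambda(W_\lambda)$, so that $EV+\operatorname{Var}M=1$.

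Each $v_\lambda$ is constant or at most $a^2$. Part (a), applied to $W$, gives $\operatorname{Var}V\lesssim a^2$. Given $W$, the terms of $F$ are independent, and each is Gaussian or bounded by $a$. For fixed $u$, Taylor expansion of their characteristic functions gives

$$|E(e^{iu(F-M)}\mid W)-e^{-u^2V/2}|\lesssim aV.$$

Consequently,

$$Ee^{iu(F-EF)}=e^{-u^2EV/2}\,Ee^{iu(M-EM)}+o(1).\tag{5}$$

Chatterjee's second-order Poincaré inequality [15, Theorem 2.2] applies to a $C^2$ function $M$, with finite fourth moment, of a Gaussian vector with covariance $\Sigma$. It bounds the total variation distance of $M$ from $\mathcal N(EM,\operatorname{Var}M)$ by

$$2\sqrt5\,\|\Sigma\|^{3/2}(E|\nabla M|^4)^{1/4}(E\|\nabla^2M\|^4)^{1/4}/\operatorname{Var}M,$$

where the matrix norms are operator norms. Differentiating the Gaussian kernel gives $(m_\lambda')^2\lesssim v_\lambda$ and $|m_\lambda''|\lesssim a$. Since $EV^2\lesssim1$, the distance is $O(a/\operatorname{Var}M)$.

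Thus $Ee^{iu(M-EM)}=e^{-u^2\operatorname{Var}M/2}+o(1)$ when $\operatorname{Var}M\ge\sqrt a$. Otherwise both sides are $1+o(1)$. Now (5) proves (b). □

We call (1) a *threshold estimator with translation* $T\ge2\tau$ if $\delta_\lambda(x)=x$ on some set $\mathcal U$ of indices, while every other rule vanishes on $[-2\tau,2\tau]$ and satisfies $|x-\delta_\lambda(x)|\le T$. Hard and soft thresholding are examples.

**Lemma 4.** *For a threshold estimator with translation $T\le\sqrt n$, the following hold.*

*(a) For $0<s\le N$,*

$$\sup_{f\in\mathcal F(s,L)}E_fI_n\lesssim\frac1n\sum_{\lambda\in\mathcal U}w_\lambda+\Big(\frac{T^2}n\Big)^{2s/\nu}+4^{-sj_1}.$$

*(b) If $T^24^{\beta j_1}=o\big((\sum_{\mathcal U}w_\lambda^2)^{1/2}\big)$, then for every $f\in\mathcal F$ there are $B_n\to\infty$ with $(S_n-ES_n)/B_n\xrightarrow{d}\mathcal N(0,1)$.*

*Proof.* For $|z|\le\tau$, we always have $\ell_\lambda(z)\le4T^2$. If $\lambda\notin\mathcal U$, then $\ell_\lambda(z)=\theta_\lambda^2$ when $|\theta_\lambda|\le\tau$, and $\ell_\lambda(z)\le9\theta_\lambda^2$ otherwise. On $\mathcal E$, these indices therefore contribute to $I_n$ at most a constant times

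$$\sum_j2^j\min\{2^{-j(2s+1)},T^24^{\beta j}/n\}\lesssim(T^2/n)^{2s/\nu}.$$

Lemma 1 and (2) give the other two terms of (a).

For (b), put $F=\sum w_\lambda\ell_\lambda(\bar Z_\lambda)$ and $B_n^2=\operatorname{Var}F$. By Lemma 3, $B_n^2\gtrsim\sum_{\mathcal U}w_\lambda^2$ and $(F-EF)/B_n\xrightarrow{d}\mathcal N(0,1)$. On $\mathcal E$, monotonicity gives

$$|\ell_\lambda(\xi_\lambda)-\ell_\lambda(Z_\lambda)|\le4T\,[\delta_\lambda(\theta_\lambda+Z_\lambda+\eta)-\delta_\lambda(\theta_\lambda+Z_\lambda-\eta)].$$

As a function of $Z_\lambda$, the bracket has Lebesgue integral at most $2\eta(2\tau+2T)$ over $[-\tau,\tau]$. Hence, by (3),

$$E|S_n-F|\lesssim T^24^{\beta j_1}2^{j_1}\eta+n^{-7}=o(B_n).\qquad\square$$

The last lemma builds one fixed density with a prescribed coefficient at each of infinitely many sample sizes. A wavelet index $\mu$ is *central* if $\psi_\mu$ is supported in $[1/4,3/4]$. To *set $\theta_\mu=x$* means to replace $d_\mu$ by $\sigma_\mu x$ and keep all other coefficients.

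**Lemma 5.** *For infinitely many $n$, let $\mu_n$ be central, with $|\mu_n|\to\infty$ and $|\mu_n|\le j_1(n)$, and let $|x_n|\le L\sqrt n\,2^{-\nu|\mu_n|/2}$. Choose $n_1<n_2<\cdots$ among these $n$, each sufficiently large in terms of its predecessors. Obtain $f_m$ from $f_{m-1}$ by setting $\theta_{\mu_n}=x_n$ for $n=n_m$.*

*Then each $f_m$ is a smooth density, positive on $[1/4,3/4]$, and $f_m$ converges uniformly to some $f\in\mathcal F(s,L)$. Moreover, $f$ and $f_m$ have the same coefficients up to level $j_1(n_m)$, and $\|f-f_m\|_1\le1/(mn_m)$.*

*Proof.* Step $m$ adds a function with integral zero, support in $[1/4,3/4]$, and supremum norm $O(2^{-s|\mu_{n_m}|})$. Take $n_m$ so large that $|\mu_{n_m}|>j_1(n_i)$ for all $i<m$, and that this norm is at most

$$2^{-m-1}\min\Big\{\min_{[1/4,3/4]}f_0,\ \frac1{mn_{m-1}}\Big\},\qquad n_0=1.$$

The bound on $x_n$ keeps the new coefficient within the ball. Summing the norms gives the remaining assertions. □

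## 3. Asymptotic Normality

In this section, we prove the lower bound, show that it is sharp, and then treat hard thresholding. Adaptation enters only through the condition

$$E_fI_n=O(n^{-b})\quad\text{for every smooth }f,\tag{$A_b$}$$

where the constant may depend on $f$.

**Theorem 1.** *Assume (C1)–(C4), $0<s<N$ and $b>b_s$. If a term-by-term estimator (1) satisfies $(A_b)$, and $I_n$ is asymptotically normal at every $f\in\mathcal F(s,L)$, then*

$$\Big(\frac n{\log^2n}\Big)^{2s/\nu}\sup_{f\in\mathcal F(s,L)}E_fI_n\longrightarrow\infty.$$

The idea is that one fine coefficient can carry all the fluctuation of $I_n$. The gain from estimating it is nonnegative, so it can be nearly normal only if its relative fluctuation is small. The rule can then grow only slowly, and it needs far more than $\log n$ unit steps to climb from a negative power of $n$ to 1.

*Proof.* Fix $K\ge1$. Let $j=j(n)$ be the largest integer with $2K\log n\le L\sqrt n\,2^{-j\nu/2}$. Then

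$$2^{j\nu}\sim\frac n{K^2\log^2n},\qquad w:=4^{\beta j}=n^{1-b_s+o(1)},\tag{6}$$

and the constants in the first relation do not depend on $K$. Put $\delta_\lambda=0$ for $|\lambda|>j_1$. We claim that, for all large $n$,

$$\delta_\mu(2K\log n)<1\quad\text{for every central }\mu\text{ of level }j.\tag{7}$$

Suppose that (7) fails for infinitely many $n$, at indices $\mu=\mu_n$. In Steps 1–3 we use only these $n$ and write $\delta=\delta_{n,\mu_n}$. Fix

$$0<\alpha<\min\{(b-b_s)/2,\ (N-s)/\nu\}.$$

*Step 1: a point where the rule grows quickly.* Under $f_0$,

$$|\theta_\mu|\lesssim\sqrt n\,2^{-j(N+\beta+1/2)}=o(n^{-\alpha}),\qquad E\ell_\mu(\xi_\mu)\lesssim n^{1-b}/w=o(n^{-2\alpha}).$$

For fixed $x\ge0$, the event $\{\theta_\mu+\xi_\mu\ge x\}$ has probability bounded away from zero, by (4). On it, $\delta(\theta_\mu+\xi_\mu)-\theta_\mu\ge\delta(x)-|\theta_\mu|$. Hence

$$\delta(x)=o(n^{-\alpha})\quad\text{for every fixed }x\ge0.\tag{8}$$

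Put $H(x)=\delta(x)+n^{-\alpha}$ and $\gamma=e^{\alpha/(4K)}-1$. We have $H(0)=n^{-\alpha}$ and $H(\lceil2K\log n\rceil)\ge1$, whereas $(1+\gamma)^{2K\log n}=n^{\alpha/2}$. So there is a least integer $x_n\in[0,2K\log n)$ with

$$H(x_n+1)\ge(1+\gamma)H(x_n).\tag{9}$$

By minimality, $H_n:=H(x_n)$ lies in $[n^{-\alpha},n^{-\alpha/2}]$. By (8), $x_n\to\infty$.

*Step 2: the other coefficients are negligible.* Put $R_n=S_n-w\ell_\mu(\xi_\mu)\ge0$ and $M_n=n^{1-b}\log n$. Let $h$ be a fixed smooth density, bounded below on $[1/4,3/4]$. Obtain $h_n$ from $h$ by setting $\theta_\mu=x_n$. This is a density for large $n$. We show that

$$P_{h_n}(R_n\ge M_n)\to0.\tag{10}$$

By (C1) and (C3),

$$\|\psi_\mu*f_\varepsilon\|_\infty\lesssim2^{j/2-j\beta}\max_i\int|\psi_i^{FT}(\omega)||\omega|^{-\beta}d\omega\lesssim2^{j/2-j\beta}.$$

Thus $\|(h_n-h)*f_\varepsilon\|_\infty\lesssim\eta$. For $\lambda\ne\mu$, both $Eg_\lambda(Y)$ and the function $\ell_\lambda$ are the same under $h$ and $h_n$. By Lemma 1, the two variances of $\xi_\lambda$ differ by $O(\eta)$. By (4), the two probabilities that $\xi_\lambda$ lies in any given interval also differ by $O(\eta)$.

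The sublevel sets of $\ell_\lambda$ are intervals, because $\delta_\lambda$ is monotone. Integrating tail probabilities, we see that $E\min\{w_\lambda\ell_\lambda(\xi_\lambda),M_n\}$ changes by $O(M_n\eta)$ when $h$ is replaced by $h_n$. Therefore

$$P_{h_n}(R_n\ge M_n)\le\frac1{M_n}\sum_{\lambda\ne\mu}E_{h_n}\min\{w_\lambda\ell_\lambda(\xi_\lambda),M_n\}\le\frac{nE_hI_n}{M_n}+O(2^{j_1}\eta).$$

Now $(A_b)$ and (3) give (10).

Apply Lemma 5. By (10) with $h=f_{m-1}$, we may take $n_m$ so large that $P_{f_m}(R_{n_m}\ge M_{n_m})\le1/m$. At $n=n_m$, the variable $R_n$ is the same function of the data under $f$ and $f_m$, and the two laws of the sample are within $1/m$ in total variation. We obtain one density $f\in\mathcal F(s,L)$ such that, along $(n_m)$,

$$\theta_\mu=x_n,\qquad R_n=O_P(M_n)=o_P(wH_n).\tag{11}$$

*Step 3: normality fails at $f$.* Work along $(n_m)$, and put $U=\delta(x_n+\xi_\mu)$. By (11),

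$$D_n':=\frac{wx_n^2-S_n}{2wx_nH_n}=D_n+o_P(1),\qquad D_n=\frac{U(2x_n-U)}{2x_nH_n}.$$

With probability tending to one, $|\xi_\mu|\le x_n/2$. On this event, $0\le U\le3x_n/2$ and $D_n\ge0$. Let $q_n=\delta(x_n)/H_n\in[0,1]$, and consider two cases on the same event.

- If $\xi_\mu\le0$, then $D_n\le U/H_n\le q_n$.
- If $\xi_\mu\ge1$, then (9) gives $U\ge(q_n+\gamma)H_n$. Since $u(2x_n-u)$ is concave in $u$, $H_n\to0$ and $x_n\to\infty$, we get $D_n\ge q_n+\gamma/2$ for large $n$.

By (4), both cases have probability bounded away from zero. So do the events $\{D_n'\le q_n+\gamma/8\}$ and $\{D_n'\ge q_n+3\gamma/8\}$.

If $I_n$ were asymptotically normal at $f$, then $(D_n'-A_n)/B_n\xrightarrow{d}\mathcal N(0,1)$ for some $A_n$ and $B_n>0$. The last two events would force

$$\frac{q_n+\gamma/8-A_n}{B_n}\ge-C,\qquad\frac{q_n+3\gamma/8-A_n}{B_n}\le C.$$

Hence $B_n\gtrsim1$, and $A_n/B_n$ is bounded above. Then $P(D_n'<-1)$ stays away from zero, which contradicts $P(D_n\ge0)\to1$. This proves (7).

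*Step 4: the risk.* Starting from $f_0$, set $\theta_\mu=K\log n$ for all central $\mu$ of level $j$. The change is $O(2^{-js})$ in supremum norm, so for large $n$ the result belongs to $\mathcal F(s,L)$. On $\mathcal E$, (7) gives $0\le\delta_\mu(\theta_\mu+\xi_\mu)<1$ at all these indices. By (6), the risk is at least a constant times

$$2^j\,\frac{4^{\beta j}}n\,K^2\log^2n\sim K^{4s/\nu}\Big(\frac{\log^2n}n\Big)^{2s/\nu}.$$

The constants do not depend on $K$, and $K$ is arbitrary. □

Neither the conclusion of Theorem 1 nor the exponent $b_s$ can be improved.

**Theorem 2.** *Assume (C1)–(C4).*

*(a) Let $T_n/\log n\to\infty$ and $T_n=n^{o(1)}$. There is a threshold estimator whose error $I_n$ is asymptotically normal at every $f\in\mathcal F$ and which satisfies*

$$\sup_{f\in\mathcal F(s,L)}E_fI_n\lesssim(T_n^2/n)^{2s/\nu}\quad\text{for all }0<s\le N\text{ and all }L.$$

*In particular, it satisfies $(A_b)$ for every $b<b^*$.*

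*(b) Let $0<s<N$ and $b<\min(b_s,b^*)$. There is a threshold estimator satisfying $(A_b)$ whose error is asymptotically normal at every $f\in\mathcal F$ and whose maximal risk on $\mathcal F(s,L)$ is $O((\log n/n)^{2s/\nu})$.*

*Proof.* (a) Take

$$2^{j_0}\sim n^{1/(2N+2\beta+1)},\qquad2^{j_1}\sim n^{1/(2\beta+1)},\qquad\mathcal U=\{|\lambda|<j_0\}.\tag{12}$$

Write $T=T_n$ and $\rho=12\log n/T$, so that $\rho\to0$. Outside $\mathcal U$, use the rule

$$\delta(x)=\operatorname{sgn}(x)\int_0^{|x|}\mathbf 1\{u>2\tau\}\min\{1,e^{\rho(u-T)}\}\,du.\tag{13}$$

For large $n$, we have $\tau\le T/8$, and this is a threshold estimator with translation $T$. Lemma 4(a) gives the risk bound.

For $|x|\le3T/4$, we have $|\delta(x)|\le Tn^{-3}$. So on $\mathcal E$, the indices outside $\mathcal U$ with $|\theta_\lambda|\le T/2$ contribute a constant plus $O(T^2n^{-2})$ to $S_n$.

Let $\mathcal A$ be the set of the other indices outside $\mathcal U$. For $\lambda\in\mathcal A$, we have $|\theta_\lambda-\delta(\theta_\lambda)|\ge T/3$, since $x-\delta(x)$ is nondecreasing. For $|z|\le\tau$,

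$$\ell_\lambda'(z)=2(\delta(\theta_\lambda+z)-\theta_\lambda)\,\delta'(\theta_\lambda+z).$$

The rule $\delta$ is 1-Lipschitz, $\log\delta'$ is $\rho$-Lipschitz on this range, and $3/T\le\rho$. With $p_\lambda=\ell_\lambda'(0)$, it follows that

$$|\ell_\lambda'(z)-p_\lambda|\le|p_\lambda|(e^{2\rho|z|}-1).\tag{14}$$

Define

$$F=\sum_{\mathcal U}w_\lambda\bar Z_\lambda^2+\sum_{\mathcal A}w_\lambda p_\lambda Z_\lambda,\qquad B_n^2=\operatorname{Var}F.$$

Lemma 3(a) gives $B_n^2\sim2^{(4\beta+1)j_0}+\sum_{\mathcal A}w_\lambda^2p_\lambda^2$. The nonlinear terms of $F$ are at most $4^{\beta j_0}\tau^2=o(B_n)$. So $(F-EF)/B_n\xrightarrow{d}\mathcal N(0,1)$ by Lemma 3(b).

By (14), the remainders $e_\lambda=\ell_\lambda(\bar Z_\lambda)-\ell_\lambda(0)-p_\lambda Z_\lambda$ satisfy

$$|e_\lambda|\le|p_\lambda|\big\{|Z_\lambda|(e^{2\rho|Z_\lambda|}-1)+|Z_\lambda-\bar Z_\lambda|\big\}.$$

Thus $Ee_\lambda^2=o(p_\lambda^2)$ uniformly, and Lemma 3(a) gives $\operatorname{Var}\sum_{\mathcal A}w_\lambda e_\lambda=o(B_n^2)$.

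On $\mathcal E$, replacing $\xi_\lambda$ by $Z_\lambda$ for $\lambda\in\mathcal U\cup\mathcal A$ changes $S_n$ by at most

$$2\tau\eta\sum_{\mathcal U}w_\lambda+\eta e^{2\rho\tau}\sum_{\mathcal A}w_\lambda|p_\lambda|\le n^{o(1)}\eta\,2^{j_1/2}B_n=o(B_n),$$

by the Cauchy–Schwarz inequality and (3). Altogether, $E|(S_n-ES_n)-(F-EF)|=o(B_n)$, which proves (a).

(b) Take $2^{j_1}\sim n^{1/\nu}$. Let $\mathcal U$ consist of $\lceil\log^3n\rceil$ indices of level $j_1$, and use hard thresholding at $T=2\tau$ elsewhere. Since $T^2=o(\log^{3/2}n)$, Lemma 4(b) applies. Also $n^{-1}\sum_{\mathcal U}w_\lambda\sim n^{-b_s}\log^3n$. Lemma 4(a), used with smoothness $s$ and with smoothness $N$, gives both risk bounds. □

When $b_s<b<b^*$, Theorems 1 and 2(a) match. The boundary case $b=b_s$ is not decided here.

Theorem 1 and Lemma 4(a) also rule out the familiar estimators. Suppose that $b_s<b^*$, and take any threshold estimator with levels (12) and translation $O(\log n)$. Its error fails to be asymptotically normal at some $f\in\mathcal F(s,L)$.

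For hard thresholding, we can locate the failure exactly. Let $\mathcal U=\{|\lambda|<j_0\}$, and let $\delta_\lambda(x)=x\mathbf 1\{|x|>t_{n,|\lambda|}\}$ for $j_0\le|\lambda|\le j_1$. Assume that

$$n^{1/(2N+2\beta+1)}\lesssim2^{j_0}\le2^{j_1}\lesssim n^{1/(2\beta+1)},\qquad2\tau\le t_n\le t_{n,j}\lesssim t_n=n^{o(1)}.\tag{15}$$

This includes the coefficient thresholds $C2^{j\beta}\sqrt{j/n}$, with $C$ large, and $j2^{j\beta}/\sqrt n$.

**Theorem 3.** *Assume (C1)–(C4), (15) and $0<s<N$. Choose integers $J$ with $2^J\sim(n/t_n^2)^{1/\nu}$. The error of the hard thresholding estimator is asymptotically normal at every $f\in\mathcal F(s,L)$ if and only if*

$$t_n\,2^{\beta\min(j_1,J)}=o\big(2^{(\beta+1/4)j_0}\big).\tag{16}$$

*If (16) holds with $j_1$ in place of $\min(j_1,J)$, then the error is asymptotically normal at every $f\in\mathcal F$.*

*Proof.* Put $v_n=2^{(2\beta+1/2)j_0}\sim(\sum_{\mathcal U}w_\lambda^2)^{1/2}$. The last assertion is Lemma 4(b).

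Suppose that (16) holds and $f\in\mathcal F(s,L)$. For a large constant $C$, every index above level $J+C$ has $|\theta_\lambda|\le t_n/2$. On $\mathcal E$, all thresholded coefficients at those levels are discarded. Replacing $j_1$ by $\min\{j_1,\max(j_0,J+C)\}$ therefore changes $S_n-ES_n$ by $o(1)$ in $L^1$. Lemma 4(b) now applies, by (16) and $t_n=o(2^{j_0/4})$.

Suppose that (16) fails. Put $j=\min(j_1,J-C)$ and $t=t_{n,j}$, with $C$ so large that $t\le L\sqrt n\,2^{-j\nu/2}$. Along a subsequence, $a_n:=t^24^{\beta j}\gtrsim v_n$, and in particular $j>j_0$.

Apply Lemma 5 with a central $\mu_n$ of level $j$ and $x_n=t$, taking $j_0(n_m)$ above all levels modified earlier. At $n=n_m$, every other thresholded coefficient is that of $f_0$, so it has $|\theta_\lambda|\lesssim1$ by (15). These coefficients are discarded on $\mathcal E$, and

$$\ell_\mu(\xi_\mu)=t^2\mathbf 1\{\xi_\mu\le0\}+\xi_\mu^2\mathbf 1\{\xi_\mu>0\}.$$

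Put $Q=\sum_{\mathcal U}w_\lambda Z_\lambda^2$. By Lemma 2 and (3), there are constants $c_n$ with

$$\frac{S_n-c_n}{a_n}=\frac{Q-EQ}{a_n}+\mathbf 1\{Z_\mu\le0\}+o_P(1).$$

The first term is tight, since $\operatorname{Var}Q\lesssim v_n^2$.

For $\lambda\in\mathcal U$, write $Z_\lambda=Z_\lambda'+\gamma_\lambda Z_\mu$, with $(Z_\lambda')$ independent of $Z_\mu$. Lemma 1 gives $\sum\gamma_\lambda^2\lesssim1$. Replacing $Z$ by $Z'$ thus changes $Q$ by $O_P(4^{\beta j_0})=o_P(a_n)$.

Along a further subsequence, $(S_n-c_n)/a_n$ therefore converges in law to a sum of two independent variables, one of which is Bernoulli$(1/2)$. The characteristic function of this sum vanishes at $\pi$, so the sum is neither normal nor degenerate. By convergence of types, no normalization gives a normal limit. □

Thus the critical ratio of the finest effective level to the coarsest level is $1+1/(4\beta)$. For the tuning (12) with $t_n\sim\sqrt{\log n}$, condition (16) becomes

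$$s>N-\frac{2N+2\beta+1}{8\beta+2}.$$

## 4. Explicit Example

In this section, a nonnormal limit is computed for an elementary density, along the full sequence of sample sizes.

Let $X$ be uniform on $[0,1]$ and $f_\varepsilon(x)=e^{-|x|}/2$, so that $\beta=2$. Take a compactly supported $C^4$ basis with $N\ge10$. Use hard thresholding as in (15), with $2^{j_0}\sim n^{1/25}$ and $2^{j_1}\sim n^{1/13}$.

The set $\mathcal K=\{(i,k):\int_{-k}^\infty\psi_i\ne0\}$ is finite. At a high level $j$, the coefficient with index $(i,j,k)$ is nonzero exactly when $(i,k)$ or $(i,k-2^j)$ lies in $\mathcal K$. The set $\mathcal K$ is not empty, since otherwise $f$ would be a finite sum of continuous functions.

Between levels $j_0$ and $j_1$, the nonzero coefficients satisfy $|\theta_\lambda|\gtrsim\sqrt n\,2^{-5j_1/2}\sim n^{4/13}$. On $\mathcal E$, exactly these coefficients survive thresholding, and each contributes $16^{|\lambda|}\xi_\lambda^2$ to $S_n$.

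Here $g_\lambda=4^{-|\lambda|}(\psi_\lambda-\psi_\lambda'')$. The kernel $\sum_{|\lambda|=j}w_\lambda g_\lambda(y)g_\lambda(y')$ is $O(2^{5j})$ and vanishes unless $|y-y'|\lesssim2^{-j}$. By Hoeffding's decomposition, an unthresholded level $j$ contributes to $S_n$ a term with variance $O(2^{9j}+2^{10j}/n)$. So the levels below $j_0$ have total standard deviation $O(2^{9j_0/2})=o(2^{4j_1})$.

Put $u_{mik}(x)=2^{-m/2}\psi_i''(2^{-m}x-k)$, and consider the surviving $\xi_\lambda$ at levels $j_1-m$, for bounded $m$. At either endpoint, their covariances converge to $f_Y(0)\langle u_{mik},u_{m'i'k'}\rangle$, where $f_Y(0)=f_Y(1)=(1-e^{-1})/2$. Covariances between the two endpoints tend to zero. After division by $2^{4j_1}$, the surviving terms with $m>M$ have total expectation $O(16^{-M})$. By Lemma 2,

$$n2^{-4j_1}(I_n-EI_n)\xrightarrow{d}\frac{1-e^{-1}}2\sum_{p=0}^1\sum_{m\ge0}16^{-m}\sum_{(i,k)\in\mathcal K}\Big[\Big(\int u_{mik}\,dW_p\Big)^2-\|\psi_i''\|_2^2\Big],\tag{17}$$

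where $W_0,W_1$ are independent two-sided Brownian motions. This centered weighted chi-square law is nondegenerate and bounded below, so it is not normal.

The limit (17) is unchanged if all translates $k\in\mathbb Z$ are retained, as in [6]. The kernel bound for the levels below $j_0$ is the same. The extra detail coefficients have mean zero, and those with $|k|\le n2^j$ are all discarded with probability $1-O(n^{-10})$, by the proof of Lemma 2. The others vanish unless some $|Y_p|>n/2$, which has exponentially small probability. The bound $S_n=O(n^3)$ also persists, so these exceptional events do not affect the centering.

This example satisfies the conditions on the density, basis, noise and levels in [6, Theorem 3], including $2^{(4\beta+4)j_1}=o(n)$. The estimator displayed there lacks the threshold indicator, and the printed threshold $j2^{j\beta}/n$ lies below the noise level. If it is read as hard thresholding with a threshold allowed by (15), then (17) shows that its statistic $n2^{-9j_0/2}(I_n-EI_n)$ is not even bounded in probability. A relation between the two levels is therefore indispensable. This comparison concerns only the statement printed in [6].
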